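# Sharp order of the convergence time of asynchronous HSS and other pointwise linear iterations under bounded delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous iterations with delays of at most $\tau$ sweeps are considered for systems $Ax=b$ with $\|\,|A|\,\|\le1$, Hermitian part at least $1/\kappa$ and skew-Hermitian part of norm at most $\eta/\kappa$, where $\kappa\ge32$ and $0\le\eta\le\kappa$. Every stationary linear scheme which applies the same pointwise rule to all unknowns, and communicates only through delayed products with $A$, is shown to need $\Omega(\tau\kappa\log(2+\eta))$ sweeps per digit in the worst case. The numbers of stages and stored vectors are arbitrary. The asynchronous Hermitian and skew-Hermitian splitting (HSS) method with diagonal inner splittings needs $\Omega(\tau\kappa(1+\eta))$ sweeps, whatever its parameter. Both orders are attained, the second by HSS itself and the first by HSS applied to an augmented system, with no additional communication. The upper bounds allow time-varying delays and unknown mean process speeds within a factor of two. They require the speeds to drift by at most a small constant times $1/(1+\eta)$ and $1/\log(2+\eta)$, respectively.

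## 1 Introduction

Consider a linear system
$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n},\tag{1}$$
where $H=(A+A^{\mathsf H})/2$ is positive definite and $S=(A-A^{\mathsf H})/2$. The HSS method of Bai, Golub and Ng [4] alternates solves with $\alpha I+H$ and $\alpha I+S$. Its classical convergence bound does not depend on $S$. Gbikpi-Benissan, Zou and Magoulès [12] obtained an asynchronous version by replacing each solve with one relaxation. In their experiments, the splitting matrices are
$$M=\mathcal D(\alpha I+H),\qquad F=\mathcal D(\alpha I+S),\tag{2}$$
where $\mathcal D$ takes the diagonal part. They proved convergence under a spectral radius condition and reported large gains in execution time. Their condition gives no explicit rate, and with diagonal splittings it only applies to $\mathsf H$-matrices. This leaves open how fast the method is on positive definite systems, and how much could be gained from more alternations, more inner iterations or momentum.

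Asynchronous iterations go back to Chazan and Miranker [8], and the use of small steps against bounded delays is treated in [5, Chapter 7]. For symmetric positive definite systems, rates under random updates were obtained in [3] and recently by Carson and Ma [6]. Chow, Frommer and Szyld [9] found that their convergence guarantee for second order Richardson iterations excludes the optimal synchronous parameters. For strongly convex–strongly concave saddle point problems, a bound cubic in the delay is given in [1].

The closest lower bounds known to us concern an oracle whose whole answer arrives after a fixed delay $\tau$. Arjevani, Shamir and Srebro [2] obtained the order $\tau\sqrt\kappa$ for quadratic minimization with condition number $\kappa$; see also [13]. Censor and Shehu [7] showed that such a delay multiplies the complexity of monotone variational inequalities by $\tau$. Those bounds cover wider classes of algorithms than ours, and they are attained by waiting for each answer. They therefore do not measure the cost of mixing components of different ages in one residual.

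In this paper we determine that cost for pointwise linear schemes. With the notation of the abstract, the worst-case numbers of sweeps per digit are as follows.

| Method | Sweeps per digit | Speed drift allowed in the upper bound |
|---|---|---|
| HSS with (2) and the best $\alpha$, or the best alternation of any number of real pointwise relaxations | $\Theta(\tau\kappa(1+\eta))$ | a small constant times $1/(1+\eta)$ |
| The best stationary pointwise linear scheme | $\Theta(\tau\kappa\log(2+\eta))$ | a small constant times $1/\log(2+\eta)$ |

When $\eta$ is of order $\kappa$, the method of [12] can thus be improved from $\tau\kappa^2$ to $\tau\kappa\log\kappa$, and no further within this class. When $A$ is Hermitian, a delay of one sweep already excludes a $\sqrt\kappa$ rate in this class.

Several tools are borrowed. Green's functions are classical in the study of polynomial iterations [10]. Poisson integral constraints on feedback systems appear in [11], and robust control was used in [15] to bound the rates of algorithms with arbitrary finite memory. Our upper bound uses a small-gain treatment of delays as in [14], and geometrically spaced poles as in rational approximations of fractional integrators [16].

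Section 2 sets up the tools and the asynchronous model. Section 3 proves the lower bounds, and Section 4 shows that they are attained. Section 5 discusses implementation, and Section 6 concludes.

## 2 Generalities

### 2.1 Matrices and analytic tools

The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $|A|$ is the entrywise modulus. Throughout,
$$0<\mu\le\tfrac1{32},\qquad 0\le\sigma\le1,\qquad \kappa:=1/\mu,\qquad \eta:=\sigma/\mu,$$
and $\tau\ge1$ is an integer.

**Definition 1.** The class $\mathcal P(\mu,\sigma)$ consists of the square matrices $A=H+S$, of any order, such that
$$\lambda_{\min}(H)\ge\mu,\qquad \|S\|\le\sigma,\qquad \|\,|A|\,\|\le1.$$

The last condition is a normalization. It holds when all row and column sums of $|A|$ are at most $1$.

We use three classical facts.

- *Bézout.* Two coprime polynomials in two complex variables have finitely many common zeros.
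- *Puiseux.* Every zero of a nonzero polynomial in two complex variables is the value at $0$ of a nonconstant holomorphic map from a disc into the zero set.
- *Hurwitz.* If holomorphic functions $f_l$ converge locally uniformly on a domain to $f\not\equiv0$, and $f(\zeta_0)=0$, then for large $l$ there are zeros $\zeta_l$ of $f_l$ with $\zeta_l\to\zeta_0$.

For $\omega\ge0$, put
$$\Lambda:=\mu+\mathrm i[-\omega,\omega],\qquad \psi(t):=\log\bigl(t+\sqrt{t^2+\omega^2}\bigr),\quad t>0.$$

**Lemma 1.** There is a harmonic function $G$ on $\mathbb C\setminus\Lambda$, tending to $+\infty$ at infinity, such that
$$G(w)\ge\psi(\operatorname{dist}(w,\Lambda)),\qquad G(0)=\psi(\mu).$$

*Proof.* If $\omega=0$, take $G(w)=\log(2|w-\mu|)$. Otherwise the Joukowski map gives $w=\mu+\omega\sinh(a+\mathrm i\theta)$, where $a>0$ is harmonic in $w$. Take $G(w)=a+\log\omega=\psi(\omega\sinh a)$. Since $\cosh a-1\le\sinh a$, the distance from $w$ to $\mu+\mathrm i\omega\sin\theta$ is at most $\omega\sinh a$. At $w=0$ we have $\omega\sinh a=\mu$. ∎

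### 2.2 Asynchronous iterations

At sweep $k\ge1$, the indices in a set $\Omega_k$ are updated, and index $i$ reads the data of index $j$ with a delay of $d_{ij}(k)$ sweeps.

**Definition 2.** Let $\varepsilon\ge0$. These data form a *$(\tau,\varepsilon)$-schedule* if $d_{ij}(k)\in\{0,\dots,\tau\}$, $d_{ii}(k)=0$, and there are speeds $\nu_i\in[\frac12,1]$ such that
$$\bigl|\operatorname{card}\{k\in\mathcal I:i\in\Omega_k\}-\nu_i|\mathcal I|\bigr|\le\varepsilon|\mathcal I|+\tau\tag{3}$$
for every $i$ and every finite interval $\mathcal I$ of sweeps.

We call $\varepsilon$ the drift. Neither the speeds nor the delays are known to the method.

For diagonal $M$ and $F$, the asynchronous alternating iteration is, for $i\in\Omega_k$,
$$
\begin{aligned}
y_i^k&=x_i^{k-1}+M_{ii}^{-1}\Bigl(b_i-\sum_jA_{ij}\,x_j^{k-1-d_{ij}(k)}\Bigr),\\
x_i^k&=y_i^k+F_{ii}^{-1}\Bigl(b_i-\sum_jA_{ij}\,y_j^{k-d_{ij}(k)}\Bigr).
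\end{aligned}\tag{4}
$$
All variables vanish for $k\le0$. This is the scheme of [12], with two conventions taken from Algorithm 3 there: a process reads its own data without delay, and an idle process changes nothing. *Asynchronous HSS* means (4) with the choice (2) and $\alpha>0$.

*Remark.* The convergence condition of [12], which allows unbounded delays, is equivalent to the existence of vectors $W_1,W_2>0$ with
$$|I-M^{-1}A|W_2<W_1,\qquad |I-F^{-1}A|W_1<W_2.$$
Let $M$ and $F$ be diagonal and $u=\min(W_1,W_2)$. If $u_i=(W_1)_i$, the first inequality gives
$$\sum_{j\ne i}|A_{ij}|u_j<(|M_{ii}|-|M_{ii}-A_{ii}|)u_i\le|A_{ii}|u_i.$$
Otherwise the second one gives the same conclusion. So $A$ is an $\mathsf H$-matrix. No such assumption is made below.

## 3 Lower bounds

### 3.1 Computational scheme

Let each index hold a vector $u_i^k\in\mathbb C^q$ of registers, whose last entry is the approximation $x_i^k$.

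**Definition 3.** A *stationary pointwise linear scheme*, or *linear scheme* for short, has the form
$$u_i^k=B_0u_i^k+B_1u_i^{k-1}+\sum_jA_{ij}\Bigl(C_0u_j^{k-d_{ij}(k)}+C_1u_j^{k-1-d_{ij}(k)}\Bigr)+g\,b_i\tag{5}$$
for $i\in\Omega_k$, with $u_i^k=u_i^{k-1}$ for $i\notin\Omega_k$ and $u_i^k=0$ for $k\le0$. Here $g\in\mathbb C^q$ and $B_0,B_1,C_0,C_1\in\mathbb C^{q\times q}$, with $B_0$ and $C_0$ strictly lower triangular. The scheme may depend on $\mu,\sigma,\tau,\varepsilon$. Its coefficients at index $i$ may also depend on $A_{ii}$.

The triangular structure means that the registers are computed one after another. Since $q$ is arbitrary, (5) contains (4), any number of alternations, fixed polynomial preconditioners, and momentum with any finite memory.

For a family of matrices and schedules, define
$$\varrho:=\sup\ \limsup_{k\to\infty}\|x^k-A^{-1}b\|^{1/k},\qquad T:=\frac1{\log(1/\varrho)},$$
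where the supremum is over the family and all $b$. Put $T=\infty$ if $\varrho\ge1$. The *convergence time* $T$ is the asymptotic number of sweeps needed to gain a factor $\mathrm e$. Unless stated otherwise, the family consists of $\mathcal P(\mu,\sigma)$ and all $(\tau,\varepsilon)$-schedules.

### 3.2 Bound for all linear schemes

To the best of our knowledge, Lemma 2 and Theorems 1 to 3 are new. The idea is that delays move an eigenvalue of $A$ by an amount which depends on the frequency. The poles of a fast scheme must avoid all the moved eigenvalues, and Lemma 2 shows what this costs. Put $c:=1/16$ and consider the relation
$$\operatorname{dist}(w,\Lambda)=c\,|\zeta^\tau-1|.\tag{6}$$

**Lemma 2.** Let $0\le\omega\le1/4$ and $R>1$. Let $Q(\zeta,w)$ be a nonzero polynomial with $Q(1,0)=0$. If no zero of $Q$ with $|\zeta|\le R$ satisfies (6), then
$$(R^\tau-1)\log(2+4\omega/\mu)\le70\mu.$$

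*Proof.* Put $\delta=R^\tau-1$. Let $U$ be the harmonic function in the disc $|t|<1+\delta$ with continuous boundary values $\psi(c|t-1|)$. Consider the closed set
$$\mathcal K=\{(\zeta,w):Q(\zeta,w)=0,\ |\zeta|\le R,\ \operatorname{dist}(w,\Lambda)\ge c|\zeta^\tau-1|\}.$$
It contains $(1,0)$. By assumption the last inequality is strict on $\mathcal K$, so $w\notin\Lambda$ there. The function $G(w)-U(\zeta^\tau)$ is therefore continuous on $\mathcal K$. It tends to $+\infty$ with $|w|$, so it attains its minimum on a compact subset. By Lemma 1, it is nonnegative where $|\zeta|=R$.

Suppose that the minimum is negative, and choose a minimizer with the largest $|\zeta|$. Then $|\zeta|<R$. Take a Puiseux parametrization $(\zeta(z),w(z))$ through this point. For small $z$ it stays in $\mathcal K$. Thus $G(w(z))-U(\zeta(z)^\tau)$ is harmonic with an interior minimum, and is constant. If $\zeta(z)$ is not constant, the open mapping theorem gives a minimizer with larger $|\zeta|$. If $\zeta(z)$ is constant, then $w(z)$ is not, and $G$ is constant on an open set. Both cases are impossible.

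Hence $G(0)\ge U(1)$. With $D(\theta)=|(1+\delta)\mathrm e^{\mathrm i\theta}-1|$, Poisson's formula gives
$$\psi(\mu)\ge\frac1{2\pi}\int_{-\pi}^{\pi}\frac{2\delta+\delta^2}{D(\theta)^2}\,\psi(cD(\theta))\,d\theta.\tag{7}$$
Since $D\ge\delta$ and $\psi$ is increasing, we get $c\delta\le\mu$. This proves the lemma if $\omega\le\mu$, because $16\log6<70$.

Let now $\omega>\mu$. Subtracting $\log\omega$ from both sides of (7) replaces $\psi(t)$ by $\operatorname{arsinh}(t/\omega)\ge0$. Put $\theta_0=\omega/(2c)\le2$. For $|\theta|\le\theta_0$ we have $D(\theta)\le\delta+|\theta|$, hence $cD(\theta)/\omega\le3/2$. On $[0,3/2]$ we have $3t/4\le\operatorname{arsinh}t\le t$. Therefore
$$\frac\mu\omega\ge\frac{3c\delta}{2\pi\omega}\int_0^{\theta_0}\frac{d\theta}{\delta+\theta}\ge\frac{3c\delta}{2\pi\omega}\log\Bigl(1+\frac\omega{2\mu}\Bigr).$$
Since $2+4\omega/\mu\le8(1+\omega/(2\mu))$, we conclude that
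$$\delta\log(2+4\omega/\mu)\le16\bigl(\log8+2\pi/3\bigr)\mu<70\mu.\qquad∎$$

Fix a linear scheme, and a family of nonsingular matrices whose diagonal entries all equal one common number. The coefficients in (5) are then the same at every index and for every matrix. Write in lowest terms
$$\frac{P(\zeta,w)}{Q(\zeta,w)}=\text{last entry of }\bigl(I-B_0-\zeta B_1-w(C_0+\zeta C_1)\bigr)^{-1}g.\tag{8}$$
The determinant of the inverted matrix equals $1$ at $\zeta=0$, and $Q$ divides it. So $Q(0,\cdot)$ is a nonzero constant.

Call a schedule *steady* if no index is ever idle and the delays $d_{ij}\le\tau$ do not depend on $k$. Call a polynomial $w(\zeta)$ *realized* if there are a matrix of the family, a steady schedule and a vector $b\ne0$ such that
$$\sum_jA_{ij}\zeta^{d_{ij}}b_j=w(\zeta)\,b_i\qquad\forall i.$$

**Proposition 1.** Let $0\le\omega\le1/4$, and assume the following.

> (R) For every $(\zeta_0,w_0)$ satisfying (6), there are realized polynomials $w_l$, $l\ge1$, converging coefficientwise to a polynomial $w_\infty$, such that $w_\infty(\zeta_0)=w_0$ and $w_l(\zeta_0)\ne w_0$ for all $l$.

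Suppose that $\varrho<1$ on this family under steady schedules. Then no zero of $Q$ with $|\zeta|<1/\varrho$ satisfies (6), and
$$T\ge\tfrac1{70}\,\tau\kappa\log(2+4\omega/\mu).$$

*Proof.* Let $w(\zeta)$ be realized and put $\lambda=w(1)$, so that $A^{-1}b=b/\lambda$. By induction in (5), each register is a scalar multiple of $b$. Writing $x^k=\xi_kb$, we have near $\zeta=0$
$$\sum_{k\ge1}\xi_k\zeta^k=\frac\zeta{1-\zeta}\,\frac{P(\zeta,w(\zeta))}{Q(\zeta,w(\zeta))}.$$
The function $f(\zeta)=\lambda^{-1}+(1-\zeta)\sum_{k\ge1}(\xi_k-\lambda^{-1})\zeta^{k-1}$ is holomorphic for $|\zeta|<1/\varrho$. By analytic continuation,
$$P(\zeta,w(\zeta))=f(\zeta)\,Q(\zeta,w(\zeta)),\qquad|\zeta|<1/\varrho.\tag{9}$$

At $\zeta=1$ this gives $Q(1,\lambda)=\lambda P(1,\lambda)$. Condition (R) at $(1,\mu)$ provides infinitely many such $\lambda$. The identity therefore holds for all $\lambda$, and $Q(1,0)=0$.

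Suppose that a zero $(\zeta_0,w_0)$ of $Q$ with $|\zeta_0|<1/\varrho$ satisfies (6), and take $w_l$ from (R). The polynomial $Q(\zeta,w_\infty(\zeta))$ vanishes at $\zeta_0$ and not at $0$. By Hurwitz's theorem, there are $\zeta_l\to\zeta_0$ with $Q(\zeta_l,w_l(\zeta_l))=0$. By (9), for large $l$ the points $(\zeta_l,w_l(\zeta_l))$ are common zeros of $P$ and $Q$. They lie in a finite set and converge to $(\zeta_0,w_0)$, so they eventually equal it. This contradicts $w_l(\zeta_0)\ne w_0$.

Lemma 2 now applies to every $R\in(1,1/\varrho)$, and $\tau\log R\le R^\tau-1$ gives the bound. ∎

We next construct the matrices. On the periodic grid $\mathbb Z_N\times\mathbb Z_N\times\mathbb Z_2$, with $N\ge3$, let $X,Y,Z$ be the unit shifts in the three directions. For example, $(Yu)_j=u_{j+(0,1,0)}$. Put
$$A_N:=\mu I+\frac\sigma8\,(X-X^{\mathsf T})+\frac1{16}\,(2I+Y+Y^{\mathsf T})(I-Z).\tag{10}$$
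This real matrix has at most eight nonzero entries per row. Its last term is a product of commuting positive semidefinite matrices. The row and column sums of $|A_N|$ are $\mu+\sigma/4+1/2\le1$. Hence $A_N\in\mathcal P(\mu,\sigma)$. Its diagonal entries equal $\mu+1/8$.

**Theorem 1.** Every linear scheme satisfies
$$T\ge\tfrac1{70}\,\tau\kappa\log(2+\eta).$$
This already holds on the family $(A_N)_{N\ge3}$ under steady schedules.

*Proof.* We check (R) with $\omega=\sigma/4$. Take $d_{ij}=\tau$ if $j=i+(0,1,0)$, and $d_{ij}=0$ otherwise. Take $b_j=\mathrm e^{\mathrm i(\theta_1j_1+\theta_2j_2)}$ with $\theta_1,\theta_2\in(2\pi/N)\mathbb Z$. We have $Zb=b$, and the delayed entries of $A_N$ equal $c$. The realized polynomial is therefore
$$w_\theta(\zeta)=\mu+\mathrm i\omega\sin\theta_1+c\,\mathrm e^{\mathrm i\theta_2}(\zeta^\tau-1).$$
As $N$ varies, every $\theta\in2\pi\mathbb Q^2$ occurs.

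Let $(\zeta_0,w_0)$ satisfy (6). Choose $\theta_1$ so that $\mu+\mathrm i\omega\sin\theta_1$ is the point of $\Lambda$ nearest to $w_0$. Then $w_\theta(\zeta_0)=w_0$ for some real $\theta_2$.

If $\omega>0$ or $\zeta_0^\tau\ne1$, then $w_\theta(\zeta_0)$ is a nonconstant trigonometric polynomial in $\theta$. It differs from $w_0$ on a dense open set. Approximating $\theta$ by points of $2\pi\mathbb Q^2$ in that set gives (R).

In the remaining case $\sigma=0$ and $w_0=\mu$. Without delays, the vectors $b_j=(-1)^{j_3}\mathrm e^{\mathrm i\theta_2j_2}$ realize the constants $\mu+(1+\cos\theta_2)/4$. Letting $\theta_2\to\pi$ with $\theta_2\ne\pi$ gives (R). Proposition 1 concludes the proof. ∎

When the skew-Hermitian part is large, separate access to $H$ and $S$ does not help.

**Corollary 1.** On $\mathbb Z_N\times\mathbb Z_N$, $N\ge3$, consider the centered convection–reaction matrices
$$A=\mu I+\tfrac18(X-X^{\mathsf T})+\tfrac1{16}(Y-Y^{\mathsf T})\in\mathcal P(\mu,3/8).$$
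On this family every linear scheme has $T\ge\frac1{70}\tau\kappa\log(2+\kappa/2)$. This remains true if (5) also contains delayed products with $H$, $S$ and $A^{\mathsf H}$.

*Proof.* Here $H=\mu I$, $S=A-\mu I$ and $A^{\mathsf H}=2\mu I-A$. Since $d_{ii}=0$, the additional products can be absorbed in (5). Delaying the entries of $Y$ by $\tau$ realizes
$$\mu+\mathrm i\bigl(\tfrac14\sin\theta_1+\tfrac18\sin\theta_2\bigr)+c\,\mathrm e^{\mathrm i\theta_2}(\zeta^\tau-1),\qquad\theta\in2\pi\mathbb Q^2.$$
For each real $\theta_2$, the first two terms cover $\mu+\mathrm i[-\frac18,\frac18]$ as $\theta_1$ ranges over $\mathbb R$. Condition (R) follows as above, with $\omega=1/8$. ∎

This covers inexact HSS with any fixed numbers of pointwise inner relaxations. On the same matrices, exact synchronous HSS with $\alpha=\mu$ terminates in one iteration.

Processes sharing a clock could escape Theorem 1 by waiting $\tau$ sweeps between products. The next result shows that periodic rules of this kind need aligned counters.

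**Corollary 2.** Let each index cycle through $p$ sets of coefficients in (5), where $p$ is arbitrary. If the worst case also includes the initial position of each index in its cycle, then $T\ge\frac1{70}\tau\kappa\log(2+\eta)$ on $\mathcal P(\mu,\sigma)$.

*Proof.* Let $A=A_N$ and $a=\mu+1/8$, and let $\Pi$ be the $p\times p$ matrix with all entries $1/p$. The matrix
$$A'=aI+(A-aI)\otimes\Pi=A\otimes\Pi+aI\otimes(I-\Pi)$$
has diagonal $a$ and the same absolute row and column sums as $A$. It belongs to $\mathcal P(\mu,\sigma)$. Give the $p$ copies of index $i$ the right-hand side $b_i$ and the $p$ different initial positions. Let them inherit a steady schedule for $A$.

Let $u_{i,l}^k$ be the registers of the copy which uses set $l\in\mathbb Z_p$ at sweep $k$, and let $\bar u_i^k$ be their mean over $l$. Then
$$
\begin{aligned}
u_{i,l}^k={}&B_0^lu_{i,l}^k+B_1^lu_{i,l-1}^{k-1}+aC_0^l(u_{i,l}^k-\bar u_i^k)+aC_1^l(u_{i,l-1}^{k-1}-\bar u_i^{k-1})\\
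&+\sum_jA_{ij}\bigl(C_0^l\bar u_j^{k-d_{ij}}+C_1^l\bar u_j^{k-1-d_{ij}}\bigr)+g^lb_i.
\end{aligned}
$$
Order these $pq$ registers by their position in $\mathbb C^q$, and append the mean of the $p$ approximations. The result is a stationary scheme (5) for $A$. The solution for $A'$ consists of $p$ copies of $A^{-1}b$, so this scheme converges at least as fast as the periodic one. Theorem 1 applies to it. ∎

### 3.3 Bound for alternating iterations

A *real alternating scheme* is (4) with any number $p\ge1$ of successive relaxations in place of two. Their weights, which replace $M_{ii}^{-1}$ and $F_{ii}^{-1}$, may depend on $A_{ii}$ and are real when $A_{ii}$ is real. Asynchronous HSS is such a scheme.

**Theorem 2.** Every real alternating scheme, and in particular asynchronous HSS with any $\alpha>0$, satisfies
$$T\ge\tfrac1{700}\,\tau\kappa(1+\eta).$$
This already holds on the family $(A_N)_{N\ge3}$ under steady schedules.

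*Proof.* For $\eta\le24$ we have $1+\eta\le10\log(2+\eta)$, and Theorem 1 suffices. Assume $\eta>24$ and $\varrho<1$, and put $\omega=\sigma/4>6\mu$.

Let $a_1,\dots,a_p$ be the weights on $A_N$, and $\varphi(w)=\prod_l(1-a_lw)$. They are not all zero, and (8) is given in lowest terms by
$$P=\frac{1-\varphi(w)}w,\qquad Q=1-\zeta\varphi(w).$$
For $0\le y\le\omega$, put $\zeta(y)=1/\varphi(\mathrm iy)$. Then $(\zeta(y),\mathrm iy)$ is a zero of $Q$ with $|\zeta(y)|\le1$, and $\operatorname{dist}(\mathrm iy,\Lambda)=\mu$. By Proposition 1, $c|\zeta(y)^\tau-1|$ never equals $\mu$. It vanishes at $y=0$, so
$$|\zeta(y)^\tau-1|<16\mu\le\tfrac12\qquad(0\le y\le\omega).$$
By continuity, the principal logarithm of $\zeta(y)^\tau$ is $-\tau\sum_l\log(1-\mathrm ia_ly)$. Since $|\log(1+z)|\le2|z|$ for $|z|\le\frac12$,
$$\Bigl|\frac12\sum_l\log(1+a_l^2\omega^2)-\mathrm i\sum_l\arctan(a_l\omega)\Bigr|\le h:=\frac{32\mu}\tau\le1.$$
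The real part gives $\omega^2\sum_la_l^2\le\mathrm e^{2h}-1\le7h$. The imaginary part, with $|t-\arctan t|\le t^2/4$, then gives $\omega|\sum_la_l|\le3h$.

In particular $|a_l|\mu\le\sqrt7/6<\frac12$. Using $\log(1-t)\ge-t-t^2$ for $|t|\le\frac12$, we obtain
$$\log\varphi(\mu)\ge-3h\frac\mu\omega-7h\frac{\mu^2}{\omega^2}\ge-5h\frac\mu\omega=-\frac{640}{\tau\kappa\eta}.$$
The constant vector is an eigenvector of $A_N$ with eigenvalue $\mu$. With this right-hand side and no delays, each sweep multiplies the error by $\varphi(\mu)$. Hence $T\ge\tau\kappa\eta/640\ge\tau\kappa(1+\eta)/700$. ∎

## 4 Matching upper bounds

### 4.1 Convergence conditions

Put $\beta:=\mu/16$. Both upper bounds follow from one resolvent condition.

**Proposition 2.** Let $\|\,|\mathcal A|\,\|\le2$ and $\operatorname{Re}\mathcal A_{ii}\ge0$ for all $i$. Consider a $(\tau,\varepsilon)$-schedule and put $V=\operatorname{diag}(\nu_i)$. Suppose that, for some $K\ge1$,
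$$sI+V\mathcal A\ \text{ is invertible and }\ |s|\,\|(sI+V\mathcal A)^{-1}\|\le K\qquad\text{whenever }\operatorname{Re}s\ge-\beta.\tag{11}$$
If $\varepsilon\le1/(64K)$ and $\alpha\ge10^4K\tau$, then asynchronous HSS for $\mathcal Ax=b$ satisfies
$$\|b-\mathcal Ax^k\|\le64K\alpha\,(1-\beta/\alpha)^{2k}\,\|\mathcal A^{-1}b\|.$$

*Proof.* Put $\gamma=1/\alpha$, $\vartheta=1-\gamma\beta$ and $L=10\tau$.

*Half-steps.* Define $z^{2k}=x^k$. Put $z_i^{2k-1}=y_i^k$ if $i\in\Omega_k$, and $z_i^{2k-1}=x_i^{k-1}$ otherwise. Put $z^t=0$ for $t\le0$. By (3), an index is idle for at most $4\tau$ consecutive sweeps. Every value read in the half-step from $t$ to $t+1$ is therefore a component of one of $z^t,\dots,z^{t-L}$. With $e^t=z^t-\mathcal A^{-1}b$, $r^t=-\mathcal Ae^t$ and $\Delta^t=e^{t+1}-e^t$, we get
$$\Delta^t=\gamma D_t(r^t+f^t),\qquad|f^t|\le|\mathcal A|\sum_{l=1}^L|\Delta^{t-l}|\qquad(t\ge0).\tag{12}$$
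Here $D_t$ is diagonal with entries $\chi_i^t\,\alpha/(\alpha+a)$, where $\chi_i^t\in\{0,1\}$ indicates activity and $a$ is either $\operatorname{Re}\mathcal A_{ii}$ or $\mathrm i\operatorname{Im}\mathcal A_{ii}$. Thus $\|D_t\|\le1$ and $|(D_t)_{ii}-\chi_i^t|\le2\gamma$.

*Averaging the activity.* Let $\ell_i(t)=\sum_{0\le t'<t}(\chi_i^{t'}-\nu_i)$. Applying (3) to the whole sweeps in an interval gives
$$|\ell_i(t)-\ell_i(t')|\le\varepsilon|t-t'|+2\tau+2.$$
The function $\tilde\ell_i(t)=\inf_{t'\ge0}(\ell_i(t')+\varepsilon|t-t'|)$ is $\varepsilon$-Lipschitz, and $0\le\ell_i-\tilde\ell_i\le4\tau$. With $J_t=\operatorname{diag}(\ell_i(t)-\tilde\ell_i(t))$, it follows that
$$D_t=V+E_t+J_{t+1}-J_t,\qquad\|E_t\|\le\varepsilon+2\gamma,\qquad\|J_t\|\le L.$$
Set $\tilde e^t=e^t-\gamma J_tr^t$ and $\tilde r^t=-\mathcal A\tilde e^t$, so that $\|\tilde r^t-r^t\|\le2\gamma L\|r^t\|\le\frac12\|r^t\|$. Substitution in (12) gives
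$$
\begin{aligned}
\tilde e^{t+1}&=(I-\gamma V\mathcal A)\tilde e^t+\gamma h^t,\\
h^t&:=V(r^t-\tilde r^t)+E_tr^t+D_tf^t+J_{t+1}\mathcal A\Delta^t.
\end{aligned}\tag{13}
$$

*Size of the perturbation.* Fix $t_1\ge0$ and write $\|u\|_*^2=\sum_{t=0}^{t_1}\vartheta^{-2t}\|u^t\|^2$. Since $\vartheta^{-L}\le2$, (12) gives
$$\|f\|_*\le4L\|\Delta\|_*,\qquad\|\Delta\|_*\le\gamma(\|r\|_*+\|f\|_*).$$
As $4\gamma L\le\frac12$, we get $\|\Delta\|_*\le2\gamma\|r\|_*$ and $\|f\|_*\le8\gamma L\|r\|_*$. Adding the four terms of $h^t$,
$$\|h\|_*\le(2\gamma L+\varepsilon+2\gamma+8\gamma L+4\gamma L)\|r\|_*\le(150\gamma\tau+\varepsilon)\|r\|_*\le\frac{\|r\|_*}{32K}.\tag{14}$$

*Gain of the averaged iteration.* Let $z\in\mathbb C$ with $|z|\ge\vartheta$, and put $s=(z-1)/\gamma$. We claim that $sI+V\mathcal A$ is invertible and
$$\|\mathcal A(sI+V\mathcal A)^{-1}\|\le8K.\tag{15}$$
For $|s|\ge4$ this follows from $\|\mathcal A\|\le2$ and $\|V\|\le1$. For $|s|<4$, put $s'=s+\gamma|s|^2/2$. The inequality $|1+\gamma s|\ge1-\gamma\beta$ gives $\operatorname{Re}s'\ge-\beta$. Also $|s-s'|\le2\gamma|s|\le4\gamma|s'|$. By (11),
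$$\|(s-s')(s'I+V\mathcal A)^{-1}\|\le4\gamma K\le\tfrac12,\qquad\|\mathcal A(s'I+V\mathcal A)^{-1}\|\le2(1+K)\le4K.$$
A Neumann series proves the claim.

*Conclusion.* By the claim, the spectral radius of $I-\gamma V\mathcal A$ is less than $\vartheta$. The transfer function from $h$ to $\tilde r$ in (13) is $-\mathcal A(sI+V\mathcal A)^{-1}$. Regard the initial value as the result of an input $h^{-1}=\alpha\tilde e^0$, and truncate the input after $t_1$. Parseval's identity on $|z|=\vartheta$, with (15), gives
$$\|\tilde r\|_*\le8K(\alpha\|\tilde e^0\|+\|h\|_*).$$
Since $\|r\|_*\le2\|\tilde r\|_*$, (14) yields $\|r\|_*\le32K\alpha\|\tilde e^0\|\le64K\alpha\|e^0\|$. Taking $t_1=2k$ concludes the proof. ∎

**Lemma 3.** Let $A\in\mathcal P(\mu,\sigma)$, and let $V$ be diagonal with entries in $[\frac12,1]$. Then $A$ and $V$ satisfy (11) with $K=4(1+\eta)$.

*Proof.* Let $\operatorname{Re}s\ge-\beta$. For a unit vector $u$, we have $u^{\mathsf H}(sV^{-1}+A)u=as+\lambda$ with $1\le a\le2$, $\operatorname{Re}\lambda\ge\mu$ and $|\operatorname{Im}\lambda|\le\sigma$. Let $d$ be the modulus of this number. Its real part shows that $d\ge\max(\mu/2,|\operatorname{Re}s|)$. Its imaginary part shows that $|\operatorname{Im}s|\le d+\sigma\le(1+2\eta)d$. Hence $sV^{-1}+A$ is invertible and $|s|\,\|(sV^{-1}+A)^{-1}\|\le2(1+\eta)$. Finally, $(sI+VA)^{-1}=(sV^{-1}+A)^{-1}V^{-1}$. ∎

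### 4.2 Augmented system

We now replace (1) by an equivalent system whose constant $K$ is logarithmic in $\eta$. Put $\bar\sigma=\max(\mu,\sigma)$ and
$$m:=1+\lfloor\log_2(\bar\sigma/\mu)\rfloor\le3\log(2+\eta).$$
Define a unit vector $v=(v_0,\dots,v_m)^{\mathsf T}$ and damping coefficients $p_l$ by
$$v_0=\frac{\sqrt3}2,\quad p_0=0,\qquad v_l=\frac1{2\sqrt m},\quad p_l=2^{l-1}\mu\quad(1\le l\le m).$$
Note that $p_m\le\bar\sigma<2p_m$. The augmented system is
$$\widehat A\,\xi=v\otimes b,\qquad\widehat A:=vv^{\mathsf T}\otimes A+\operatorname{diag}(p_l)\otimes I.\tag{16}$$
With $x=\sum_lv_l\xi_l$, its block rows read $p_l\xi_l+v_lAx=v_lb$. We have
$$\operatorname{Re}\xi^{\mathsf H}\widehat A\xi=x^{\mathsf H}Hx+\sum_lp_l\|\xi_l\|^2>0\qquad(\xi\ne0).$$
So the unique solution is $\xi_0=A^{-1}b/v_0$, $\xi_1=\dots=\xi_m=0$, and it gives $x=A^{-1}b$. Moreover, the diagonal entries of $\widehat A$ have positive real parts, and $\|\,|\widehat A|\,\|\le1+p_m\le2$.

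**Lemma 4.** Let $A\in\mathcal P(\mu,\sigma)$, and let $V$ be diagonal with entries $\nu_i\in[\frac12,1]$. Then $\widehat A$ and $I\otimes V$ satisfy (11) with $K=2^{15}m$.

*Proof.* The case $s=0$ was just settled, so let $s\ne0$ and $\operatorname{Re}s\ge-\beta$. For $t=s/\nu_i$, define
$$\Phi(t)=\sum_{l=0}^m\frac{v_l^2}{t+p_l},\qquad\Gamma(t)=\frac1{\Phi(t)}.$$
Since $\operatorname{Re}t\ge-\mu/8$, we have $|t+p_l|\ge|t|$ for all $l$. Consequently,
$$|t\Phi(t)-\tfrac34|\le\tfrac14,\qquad|t|\le|\Gamma(t)|\le2|t|.\tag{17}$$
Let $\Gamma_V=\operatorname{diag}(\Gamma(s/\nu_i))$, so that $\|\Gamma_V\|\le4|s|$. We first prove that
$$\|(\Gamma_V+A)x\|\ge\frac{|s|}{512m}\,\|x\|\qquad\forall x.\tag{18}$$

Suppose that $|s|\le8\bar\sigma$. From $\operatorname{Re}\Gamma=|\Gamma|^2\operatorname{Re}\Phi$ and (17),
$$\operatorname{Re}\Gamma(t)=|\Gamma(t)|^2\sum_{l=0}^m\frac{v_l^2(\operatorname{Re}t+p_l)}{|t+p_l|^2}\ge-\frac\mu2+\frac1{4m}\sum_{l=1}^m\frac{p_l|t|^2}{|t+p_l|^2}.$$
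If $|t|<\mu$, this gives $\operatorname{Re}\Gamma(t)+\mu\ge\mu/2\ge|s|/2$. Otherwise $\mu\le|t|<32p_m$, so some $l\ge1$ has $p_l\le|t|<32p_l$. Its term in the last sum is at least $p_l/4\ge|t|/128$. In both cases $\operatorname{Re}\Gamma(t)+\mu\ge|s|/(512m)$. Taking the real part of $x^{\mathsf H}(\Gamma_V+A)x$ proves (18).

Suppose that $|s|>8\bar\sigma$. Then $\operatorname{Re}s\ge-|s|/128$, so $|\arg s|<91^\circ$. By (17), the argument of $\Gamma(t)$ differs from $\arg s$ by at most $\arcsin(1/3)<20^\circ$. Put $u=\mathrm e^{-\mathrm i(\arg s)/2}$, which has positive real part. Then
$$\operatorname{Re}(u\Gamma(t))\ge|s|\cos66^\circ\ge\frac{|s|}4,\qquad\operatorname{Re}(u\,x^{\mathsf H}Ax)\ge-\sigma\|x\|^2\ge-\frac{|s|}8\|x\|^2.$$
This again proves (18).

Now let $(sI+(I\otimes V)\widehat A)\xi=h$. Put $h'=(I\otimes V^{-1})h$, $x=\sum_lv_l\xi_l$ and $R_l=(sV^{-1}+p_lI)^{-1}$, so that $\|R_l\|\le1/|s|$. The block rows give
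$$\xi_l=R_l(h'_l-v_lAx).\tag{19}$$
Multiplying by $v_l$ and summing, we get $x+\Gamma_V^{-1}Ax=y$, where $y=\sum_lv_lR_lh'_l$ has norm at most $\|h'\|/|s|$. Thus $(\Gamma_V+A)x=\Gamma_Vy$, and (18) gives $\|x\|\le2048m\|y\|$. Therefore
$$\|Ax\|=\|\Gamma_V(y-x)\|\le4(1+2048m)\|h'\|.$$
By (19) and $\|h'\|\le2\|h\|$,
$$|s|\,\|\xi\|\le\|h'\|+\|Ax\|\le2(5+8192m)\|h\|\le2^{15}m\|h\|.$$
This proves both invertibility and the bound. ∎

*Augmented HSS* means asynchronous HSS applied to (16), with output $x=\sum_lv_l\xi_l$. Index $i$ holds the $m+1$ unknowns $\xi_{0,i},\dots,\xi_{m,i}$, which share its activity and its delays. This is a linear scheme for $A$ in the sense of Definition 3, with $q=2m+3$.

**Theorem 3.** On $\mathcal P(\mu,\sigma)$ and under all $(\tau,\varepsilon)$-schedules, the following hold.

1. Let $K=4(1+\eta)$. If $\varepsilon\le1/(64K)$, asynchronous HSS with $\alpha=10^4K\tau$ has
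$$T\le8\alpha\kappa=O\bigl(\tau\kappa(1+\eta)\bigr).$$
2. Let $K=2^{15}m$. If $\varepsilon\le1/(64K)$, augmented HSS with $\alpha=10^4K\tau$ has
$$T\le8\alpha\kappa=O\bigl(\tau\kappa\log(2+\eta)\bigr).$$

Up to absolute constants, the first bound is optimal among real alternating schemes and the second among all linear schemes.

*Proof.* Apply Proposition 2 with Lemma 3 or Lemma 4, respectively. In both cases $\varrho\le(1-\beta/\alpha)^2\le\mathrm e^{-\mu/(8\alpha)}$. Optimality follows from Theorems 2 and 1, since steady schedules are $(\tau,\varepsilon)$-schedules for every $\varepsilon\ge0$. ∎

## 5 Implementation aspects

The matrix $\widehat A$ need not be formed. One half-step of augmented HSS at index $i$ consists of three operations.

1. Compute $r_i=b_i-\sum_jA_{ij}x_j$ from the values received.
2. For $l=0,\dots,m$, add $(v_lr_i-p_l\xi_{l,i})/a_{l,i}$ to $\xi_{l,i}$.
3. Set $x_i=\sum_lv_l\xi_{l,i}$ and send it.

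Here $a_{l,i}=\alpha+p_l+v_l^2\operatorname{Re}A_{ii}$ in the first half-step, and $a_{l,i}=\alpha+\mathrm iv_l^2\operatorname{Im}A_{ii}$ in the second.

A sweep uses the same messages and the same two matrix-vector products as asynchronous HSS. The additional cost is $O(\log(2+\eta))$ local operations and stored numbers per unknown.

A process may own many rows. The upper bounds hold for any partition, since a partition only restricts the schedule. The schedules in Theorems 1 and 2 arise when each process owns one grid line in the $X$ direction and receives late data from a single neighbor.

## 6 Conclusion

Under bounded delays and sufficiently small speed drift, optimally tuned asynchronous HSS with diagonal splittings has worst-case convergence time $\Theta(\tau\kappa(1+\eta))$. Further real alternations do not change this order. A local augmentation reduces it to $\Theta(\tau\kappa\log(2+\eta))$, and no stationary pointwise linear scheme does better. The logarithm is unavoidable even for constant delays and processes of equal speed.

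These are worst-case results over matrices of all orders, and the constants have not been optimized. The lower bounds do not cover block solves, coarse corrections, link-specific rules or time-stamped messages. The optimal order under larger speed drift is not determined here.
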